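# Kernels for Online I-RELIEF: A Convergence Dichotomy and Universal Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online I-RELIEF learns feature weights by averaging kernel-weighted margin vectors. We determine which kernels give it a convergence guarantee, among smooth, strictly decreasing kernels satisfying mild conditions at zero and infinity. With a learning rate proportional to $1/t$, the exponential kernel is the only one for which the weights converge almost surely on every two-class dataset with positive expected margin. For every other kernel in the class, a positive multiple of the mean update can approximate any smooth vector field on any compact set of positive weights. Consequently, for each compact interval of kernel widths, there is an open set of three-feature datasets on which the weights almost surely keep cycling through all six rankings, for every Robbins–Monro learning rate. The same failure occurs with the exponential kernel when three classes are handled by the RELIEF-F margin. We also show that uniqueness of the batch solution can be lost and regained any finite number of times as the width grows. The examples are existence results, with no bound on their size.

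**Keywords:** Feature weighting, RELIEF, kernel function, stochastic approximation, non-convergence.

## I. INTRODUCTION

Feature weighting replaces the search for a good feature subset by the estimation of one nonnegative number per feature. RELIEF [1] and RELIEF-F [2] obtain these numbers by comparing each pattern with its nearest neighbors in the same class (hits) and in other classes (misses). Sun's I-RELIEF [3] lets the neighbors depend on the current weights. A kernel turns weighted distances into neighbor and outlier probabilities, which in turn give new weights.

Two convergence statements accompany the method. The batch algorithm has a unique limit once the kernel width exceeds a threshold [3, Theorem 2]. A related algorithm has a similar large-width guarantee [4]. The online algorithm is stated to converge under the Robbins–Monro conditions on its learning rate [3, Theorem 3]. The argument for this second statement uses no property of the kernel. Sun works with the exponential kernel, remarks that others may be substituted, and proposes two multiclass margins.

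One might therefore expect the online guarantee to hold for all these variants. However, the learning-rate conditions only make the iterates follow a differential equation. We ask which differential equations can arise.

Several earlier results bear on this question. Exponential neighbor probabilities lead to differentiable objectives in neighbourhood components analysis [5] and in entropy-regularized versions of RELIEF [6]. In mean shift, the Gaussian kernel is distinguished by being its own shadow [7]. The closest recent work is that of Franz et al. [8]. They show that the normalized drift fields of generative modeling are generally not gradients, and that the Gaussian is the only radial kernel left unchanged by their conservative renormalization. Their fields are functions of a query point, while ours are functions of the metric. Moreover, a field that is not a gradient may still have convergent dynamics. We prove the stronger assertion that arbitrary dynamics occur, in the spirit of Smale's theorem on competing species [9].

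Section II fixes notation and states the dichotomy. Section III treats the exponential kernel. Sections IV and V describe the fields produced by other kernels and by the RELIEF-F margin. Section VI constructs the cycling examples.

### A. Main Contributions

- Our main contribution is a universality theorem for every non-exponential admissible kernel (Definition 1), with an analogue for the RELIEF-F margin. It yields datasets on which no Robbins–Monro learning rate gives convergence. It also shows that the batch threshold cannot be made independent of the data.
- We show that this obstruction is exact. For the exponential kernel with pooled misses, we prove almost sure convergence to a single point at every width, assuming positive expected margin and a learning rate proportional to $1/t$. This part adapts standard tools.

## II. THE UPDATE FIELD OF I-RELIEF

### A. Algorithm

Let $\mathcal D=\{(x_n,y_n)\}_{n=1}^N$, with $x_n\in\mathbb R^I$, contain at least two classes and at least two patterns per class. Let $\mathcal H_n$ index the other patterns in the class of $x_n$, and let $\mathcal M_n$ index the patterns outside that class. Weights lie in $\mathcal W=\{w\ge0:\|w\|=1\}$, where $\|\cdot\|$ is the Euclidean norm.

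For a kernel $f$ and width $\sigma$, write $v=w/\sigma$ and $f_a(v)=f(v^Ta)$. With $a_{ni}=|x_n-x_i|$ taken coordinatewise, put
$$Z_n^h=\sum_{i\in\mathcal H_n}f_{a_{ni}},\qquad \bar h_n=\frac1{Z_n^h}\sum_{i\in\mathcal H_n}f_{a_{ni}}a_{ni}.$$
Define $Z_n^m$ and $\bar m_n$ likewise over $\mathcal M_n$. The *increments* $\pi_n$ and the *update field* $\nu$ are the following functions of $v$:
$$\gamma_n=\frac{Z_n^h}{Z_n^h+Z_n^m},\qquad \pi_n=\gamma_n(\bar m_n-\bar h_n),\qquad \nu=\frac1N\sum_n\pi_n.\tag{1}$$
With more than two classes, this pooling of misses gives the algorithm called I-RELIEF-2 in [3].

Let $S(z)$ maximize $w^Tz$ over $\mathcal W$, with ties broken by a fixed rule. Thus $S(z)=z^+/\|z^+\|$ whenever $z^+\ne0$. Batch I-RELIEF iterates $T(w)=S(\nu(w/\sigma))$. Online I-RELIEF draws independent uniform indices $n_t$ and sets
$$z_t=(1-\eta_t)z_{t-1}+\eta_t\pi_{n_t}(w_{t-1}/\sigma),\qquad w_t=S(z_t).\tag{2}$$
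The learning rates are deterministic and satisfy the Robbins–Monro conditions
$$\eta_t>0,\qquad \sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty.\tag{3}$$
The increments are bounded, so $z_t$ is bounded. The errors $\xi_t=(\pi_{n_t}-\nu)(w_{t-1}/\sigma)$ are bounded martingale differences. We will use the following standard fact.

**Lemma 1.** *Assume (3), and let $\zeta_t$ be bounded real martingale differences. Almost surely, if $x_t\ge(1-\eta_t)x_{t-1}+\eta_t(c_t+\zeta_t)$ for all large $t$, then $\liminf x_t\ge\liminf c_t$.*

*Proof.* The tails $r_t=\sum_{s>t}\eta_s\zeta_s$ tend to zero almost surely. The sequence $\tilde x_t=x_t+r_t$ satisfies $\tilde x_t\ge(1-\eta_t)\tilde x_{t-1}+\eta_t(c_t+r_{t-1})$. Now use $\sum\eta_t=\infty$. ■

### B. The Dichotomy

**Definition 1.** *A continuous kernel $f:[0,\infty)\to(0,1]$ is admissible if $f(0)=1$, if $f$ is smooth with $f'<0$ on $(0,\infty)$, and if*
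$$\lim_{d\to0}d f'(d)=0,\qquad \lim_{d\to\infty}\big(df(d)+d^2|f'(d)|\big)=0.$$

Examples are $e^{-d^p}$ for every $p>0$, the Cauchy kernel $(1+d^2)^{-1}$, and the Matérn kernel $(1+d)e^{-d}$.

**Definition 2.** *A dataset has positive expected margin at width $\sigma$ if $w^T\nu(w/\sigma)>0$ for every $w\in\mathcal W$.*

This quantity is $Q(w|w)$ in the notation of [3].

**Theorem 1.** *Fix an admissible kernel $f$, a width $\sigma>0$, and $\eta_t=1/(\alpha t)$ with $\alpha\in(0,1]$. The weights in (2) converge almost surely on every two-class dataset with positive expected margin if and only if $f(d)=e^{-cd}$ for some $c>0$.*

The two directions follow from Theorems 2 and 5. When the kernel is exponential, we absorb $c$ into $\sigma$.

## III. THE EXPONENTIAL KERNEL

### A. Objective Function

For $f(d)=e^{-d}$, we have $\nabla_v Z_n^h=-Z_n^h\bar h_n$ and $\nabla_v Z_n^m=-Z_n^m\bar m_n$. As in the calculation of [5], it follows that $\pi_n=\nabla_v\log(1+Z_n^h/Z_n^m)$. Hence
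$$\nu(w/\sigma)=\nabla\Phi(w),\qquad \Phi(w)=\frac{\sigma}{N}\sum_n\log\Big(1+\frac{Z_n^h}{Z_n^m}\Big)(w/\sigma).\tag{4}$$
The function $\Phi$ is real analytic on $\mathbb R^I$.

### B. Convergence Analysis

We use Łojasiewicz's inequality [10] in the following form. Let $\Phi$ be real analytic on a compact analytic Riemannian manifold, and let $\Phi^*\in\mathbb R$. Then there are $\theta\in[1/2,1)$ and $C,\delta>0$ such that $|\Phi-\Phi^*|^\theta\le C\|\operatorname{grad}\Phi\|$ wherever $|\Phi-\Phi^*|<\delta$. Its application to stochastic gradient methods was developed by Tadić [11]. Here we must also allow the support of $w_t$ to change.

**Theorem 2.** *Let $f(d)=e^{-d}$, $\sigma>0$ and $\eta_t=1/(\alpha t)$. Allow any number of classes, with pooled misses. Almost surely on the event $\liminf\|z_t^+\|>0$, the weights $w_t$ converge to a fixed point of $T$. This event has probability one if the expected margin is positive.*

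*Proof.* Since $w_t$ maximizes $w^Tz_t$,
$$w_t^Tz_t\ge(1-\eta_t)w_{t-1}^Tz_{t-1}+\eta_tw_{t-1}^T\big(\nabla\Phi(w_{t-1})+\xi_t\big).$$
Lemma 1 and the inequality $w_t^Tz_t\le\|z_t^+\|$ give the last assertion.

Now work on the stated event. The series $\sum t^{1/4}\eta_t\xi_t$ converges almost surely, so Abel summation gives $r_t:=\sum_{s>t}\eta_s\xi_s=O(t^{-1/4})$. Interpolate $z_t+r_t$ linearly at the times $\tau_t=\sum_{s\le t}\eta_s=\alpha^{-1}\log t+O(1)$. Call the resulting curve $z(\tau)$, and put $w(\tau)=S(z(\tau))$ and $\epsilon=e^{-\alpha\tau/4}$. The map $S$ is Lipschitz where $\|z^+\|$ is bounded below. Hence, for almost every large $\tau$,
$$\dot z=\nabla\Phi(w)-z+O(\epsilon).\tag{5}$$

Let $J$ be the support of $w$. Let $\Pi$ project orthogonally onto the vectors that are supported in $J$ and orthogonal to $w$. Then $\Pi z=0$ and $\dot w=\Pi\dot z/\|z^+\|$ almost everywhere. Writing $g=\|\Pi\nabla\Phi(w)\|$, and using $c,C$ for positive constants, we obtain
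$$\|\dot w\|\le C(g+\epsilon),\qquad \frac{d}{d\tau}\Phi(w)\ge cg^2-C\epsilon^2.$$
For large $K$, the bounded function $\Phi(w)-K\epsilon^2$ therefore increases to a limit $\Phi^*$. The positive gap $E=\Phi^*-\Phi(w)+K\epsilon^2$ satisfies $-\dot E\ge c(g+\epsilon)^2$.

The number $g$ is the gradient norm of $\Phi$ on the unit sphere of $\mathbb R^J$. Applying Łojasiewicz's inequality to these finitely many spheres gives $E^\theta\le C(g+\epsilon)$ for large $\tau$. Consequently,
$$-\frac d{d\tau}E^{1-\theta}\ge c(g+\epsilon)\ge c'\|\dot w\|.$$
Thus $w(\tau)$ has finite length and converges to some $w^*$. By (5), $z(\tau)\to\nabla\Phi(w^*)$, so $w^*=T(w^*)$. Finally, $w_t-w(\tau_t)\to0$. ■

## IV. THE FIELDS PRODUCED BY A KERNEL

Throughout this section, $I\ge2$ and there are two classes. Let $\Omega=[0,\infty)^I\setminus\{0\}$ and $\Omega^\circ=(0,\infty)^I$. We consider functions that are continuous on $\Omega$ and continuously differentiable on $\Omega^\circ$. *Convergence* means locally uniform convergence on $\Omega$, together with locally uniform convergence of first derivatives on $\Omega^\circ$.

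Sums, products and division by positive functions are continuous in this topology. The map $a\mapsto f_a$ is also continuous. At $a=0$, this uses the condition $df'(d)\to0$.

A vector field is *attainable* if it is a limit of positive multiples of update fields of finite datasets. Such positive factors do not affect the weights.

**Theorem 3.** *Let $f$ be admissible and let $u\in\mathbb R^I$.*

*(a) If $f$ is not exponential, then $u+F_0$ is attainable for every smooth vector field $F_0$ with compact support in $\Omega^\circ$.*

*(b) If $f$ is exponential, then every attainable field is a gradient on $\Omega^\circ$. Conversely, $u+\nabla\phi$ is attainable for every $\phi\in C_c^\infty(\Omega^\circ)$.*

Part (a) lets us prescribe the field freely on any compact subset of $\Omega^\circ$. Since $v=w/\sigma$, one dataset can have prescribed behavior over a whole interval of widths.

### A. Weighted Datasets

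A *weighted dataset* is a pair $(P_1,P_2)$ of nonzero, finitely supported positive measures, one for each class. For such a measure $P$, write
$$Z_P(x)=\int f_{|x-x'|}\,P(dx'),\qquad m_P(x)=\frac1{Z_P(x)}\int f_{|x-x'|}\,|x-x'|\,P(dx').$$
An atom $x$ of class 1 has increment
$$\frac{Z_{P_1}(x)}{Z_{P_1}(x)+Z_{P_2}(x)}\big(m_{P_2}(x)-m_{P_1}(x)\big),$$
and the definition for class 2 is symmetric. The field of the weighted dataset is the sum of all increments multiplied by their masses. Let $\mathcal C$ be the closure of the set of these fields.

**Lemma 2.** *The set $\mathcal C$ is a convex cone of attainable fields. For all $P,Q$ as above, it contains*
$$R(P,Q)=\int\big(m_Q(x)-m_P(x)\big)\,P(dx).$$

*Proof.* By continuity, we may take the masses to be rational. Replace an atom of mass $p$ by $Kp$ identical patterns. Leaving a pattern out of its own hits changes the corresponding mass by $1/K$. As $K\to\infty$, each increment therefore converges to that of its atom. This proves attainability.

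Scaling all masses scales the field. To add two fields, take the union of their datasets after translating one by $L\mathbf 1$. Each cross term is $f_a$ or $f_aa$ with $a=L\mathbf 1+O(1)$, and $v^Ta$ is of order $L$ on compact subsets of $\Omega$. By admissibility, the cross terms converge to zero as $L\to\infty$. Each increment thus converges to its value in its own dataset.

Finally, the field of $(P,\delta Q)$ converges to $R(P,Q)$ as $\delta\to0$. ■

It follows that $\mathcal L=\mathcal C\cap(-\mathcal C)$ is a closed linear space. Our task is to find enough elements of $\mathcal L$.

### B. A Mirror Construction

The patterns that serve as neighbors also contribute increments of their own, and these must be cancelled. We put almost all the mass in a coordinate hyperplane and let the two classes differ by a reflection in it. Patterns in the hyperplane cannot see this difference, but a light pattern just outside it can.

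**Lemma 3.** *Fix a coordinate $i$, a number $\ell>0$, and nonnegative vectors $b_1,\dots,b_n$ whose $i$-th coordinates vanish. For every smooth $\Theta:\mathbb R^n\to\mathbb R$, the space $\mathcal L$ contains*
$$\ell f(\ell v_i)\,\Theta(y)\,e_i-\big(1-f(\ell v_i)\big)\sum_{k=1}^n y_k\,\partial_k\Theta(y)\,b_k,\qquad y_k=f_{b_k}(v).\tag{6}$$

*Proof.* Let $\mu=\delta_0+\sum_kq_k\delta_{b_k}$ with $q_k\ge0$. For $\tau>0$ and $s\ge0$, put $x_0=\tau e_i$ and $x_1=(s+\tau)e_i$. For $p,p'>0$, set
$$P_0=\mu+p\delta_{x_0},\qquad P=P_0+p'\delta_{x_1},\qquad Q=P_0+p'\delta_{-x_1}.$$
We examine the three contributions to $R(P,Q)$.

- At each atom $b$ of $\mu$, we have $|x_1-b|=|-x_1-b|$. Hence $m_P(b)=m_Q(b)$, and the contribution is exactly zero.
- The mass $p'$ at $x_1$ contributes $O(p'^2)$.
- The mass $p$ at $x_0$ contributes $pp'\big(B(s+2\tau)-B(s)\big)+O(p'^2)$, where
$$B(s)=\frac{f(sv_i)}{Z_{P_0}(x_0)}\big(se_i-m_{P_0}(x_0)\big).$$

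Divide by $pp'$ and let $p'\to0$. Exchanging $x_1$ and $-x_1$ reverses the sign of the limit. Thus $B(s+2\tau)-B(s)\in\mathcal L$.

Take $\tau=\ell/(2K)$ and sum over $s=0,2\tau,\dots,(2K-2)\tau$. This gives $B(\ell)-B(0)\in\mathcal L$. Letting $p\to0$ and then $K\to\infty$ yields
$$\frac{\ell f(\ell v_i)}{Z}\,e_i+\big(1-f(\ell v_i)\big)\frac{M}{Z^2}\in\mathcal L,$$
where $Z=1+\sum_kq_kf_{b_k}$ and $M=\sum_kq_kf_{b_k}b_k$.

Since $\mathcal L$ is closed and linear, we may take one-sided derivatives in the $q_k$. Applying $\partial^n/\partial q_1\cdots\partial q_n$ at $q=0$ and dividing by $(-1)^nn!$ gives
$$\Big(\prod_kf_{b_k}\Big)\Big(\ell f(\ell v_i)e_i-\big(1-f(\ell v_i)\big)\sum_kb_k\Big)\in\mathcal L.\tag{7}$$
The list of vectors $b_k$ may be empty or contain repetitions. Hence (7) proves (6) for every monomial, and so for every polynomial. Approximating $\Theta$ by polynomials in $C^2([0,1]^n)$ completes the proof. ■

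### C. Universality

One more approximation lemma, of Wiener type, is needed. Its proof is in the Appendix.

**Lemma 4.** *Every $\chi\in C_c^\infty(0,\infty)$ is a limit of linear combinations of the functions $d\mapsto1-f(\ell d)$, $\ell>0$. The convergence is locally uniform on $[0,\infty)$, and the derivatives converge locally uniformly on $(0,\infty)$.*

*Proof of Theorem 3.* With an empty list, (7) gives $f(\ell v_i)e_i\in\mathcal L$. Letting $\ell\to0$ shows that $\mathcal L$ contains all constant fields.

(a) Fix distinct coordinates $i,j$, a number $s>0$, and functions $\chi_l\in C_c^\infty(0,\infty)$ for $l\ne i$. Apply Lemma 3 to the vectors $b_0=se_j$ and $b_l=e_l$ for $l\ne i$, with
$$\Theta(y)=\Big(y_0-f\big(sf^{-1}(y_j)\big)\Big)\prod_{l\ne i}\chi_l\big(f^{-1}(y_l)\big).$$
Each $\chi_l\circ f^{-1}$ has compact support in $(0,1)$, so $\Theta$ is smooth when extended by zero.

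At $y_0=f(sv_j)$ and $y_l=f(v_l)$, the first factor of $\Theta$ vanishes. Only the derivatives of that factor survive in (6). Writing $\lambda=-f'/f>0$, we obtain
$$\big(1-f(\ell v_i)\big)\,\Delta_s(v_j)\prod_{l\ne i}\chi_l(v_l)\;e_j\in\mathcal L,\qquad \Delta_s(d)=sf(sd)\Big(1-\frac{\lambda(sd)}{\lambda(d)}\Big).\tag{8}$$

Since $f$ is not exponential, $\lambda$ is not constant. Hence, for every $d>0$, some $s$ has $\Delta_s(d)\ne0$. By a partition of unity, every function in $C_c^\infty(0,\infty)$ is a finite sum of terms $\chi\Delta_s$ with $\chi\in C_c^\infty(0,\infty)$. We may therefore delete the factor $\Delta_s$ from (8).

Lemma 4 then lets us replace $1-f(\ell v_i)$ by any $\chi_i(v_i)$ with $\chi_i\in C_c^\infty(0,\infty)$. Thus $\mathcal L$ contains $\prod_{l=1}^I\chi_l(v_l)\,e_j$ for every $j$. Linear combinations of these fields approximate $F_0$ in $C^1$.

(b) By (4), update fields are gradients, and so are their locally uniform limits. For the converse, (7) with one vector $b$ says that
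$$\nabla\big(e^{-v^Tb}-e^{-v^T(b+\ell e_i)}\big)\in\mathcal L\qquad(b_i=0).$$
Induction on the number of nonzero coordinates gives
$$\nabla e^{-v^Tb}\in\mathcal L\quad\text{for every }b\ge0.\tag{9}$$
Write $\phi$ as a smooth function of $(e^{-v_1},\dots,e^{-v_I})$, and approximate that function by polynomials in $C^2([0,1]^I)$. ■

### D. Dependence on the Kernel Width

Sun discusses whether the batch contraction constant decreases with $\sigma$ [3, Section III-B]. Even uniqueness of the solution is not monotone in $\sigma$.

**Corollary 1.** *Let $f$ be admissible, possibly exponential, and let $\Sigma_1,\Sigma_2$ be disjoint finite sets of widths. There is a two-class dataset on which $T$ has a fixed point attracting all of $\mathcal W$ for each $\sigma\in\Sigma_1$, and at least two attracting fixed points for each $\sigma\in\Sigma_2$.*

*Proof.* Let $u=\mathbf 1/\sqrt I$, and take distinct $w',w''\in\mathcal W\cap\Omega^\circ$. Choose $\phi\in C_c^\infty(\Omega^\circ)$ that vanishes near the spheres $\|v\|=1/\sigma$ for $\sigma\in\Sigma_1$. For $\sigma\in\Sigma_2$, require $u+\nabla\phi$ to equal $w'$ near $w'/\sigma$ and $w''$ near $w''/\sigma$. Approximate $u+\nabla\phi$ using Theorem 3.

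For $\sigma\in\Sigma_1$, the map $T$ sends $\mathcal W$ into a small cap around $u$ and is a contraction on that cap. For $\sigma\in\Sigma_2$, it contracts disjoint caps around $w'$ and $w''$ into themselves. ■

## V. EXTENSION TO THE RELIEF-F MARGIN

The variant I-RELIEF-1 averages a separate miss vector from each other class. Its formulas are omitted in [3], so we use the direct transcription of the margin in [3, Eq. (20)]. For three classes of equal size, it is
$$\pi_n=\gamma_n\Big(\frac12\sum_{c\ne y_n}\bar m_{n,c}-\bar h_n\Big).\tag{10}$$
Here $\bar m_{n,c}$ is the kernel-weighted mean of $a_{ni}$ over class $c$, and $\gamma_n$ is as in (1). This change destroys the gradient structure even for the exponential kernel.

**Theorem 4.** *Let $f(d)=e^{-d}$ and $I\ge2$. With increments (10) and three classes of equal size, every field $u+F_0$ in Theorem 3(a) is attainable.*

*Proof.* Define weighted three-class datasets using the coefficient $1/2$, whatever their class masses. Let $\mathcal C'$ and $\mathcal L'$ be the analogues of $\mathcal C$ and $\mathcal L$. Class masses can always be equalized by adding a distant cluster in which all three classes occupy one point. In isolation, that cluster has zero increments.

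The proof of Lemma 2 now applies, with $(P,\delta Q,\delta Q)$ producing $R(P,Q)$. Lemma 3 and (9) used only Lemma 2. Hence $\mathcal L'$ contains the constants and the fields $Eb$, where $E=e^{-v^Tb}$ and $b\ge0$.

For $0\le a\le b$, give class 1 unit mass at $0$, class 2 mass $q$ at $b$, and class 3 mass $\delta$ at $a$. As $\delta\to0$, the field converges to
$$\frac1{1+qE}\,\frac{a+b}2+\frac{q^2}{q+E}\,\frac{2b-a}2.$$
Subtract the constant $(a+b)/2$, divide by $q$, and let $q\to0$. This gives $-E(a+b)/2\in\mathcal C'$. Adding $3Eb/4$ shows that $E(b/2-a)\in\mathcal C'$.

The choices $a=(b\pm b_je_j)/2$ now give $e^{-v^Tb}e_j\in\mathcal L'$ whenever $b_j>0$. By closure, this holds for every $b\ge0$. Polynomial approximation in $(e^{-v_1},\dots,e^{-v_I})$ finishes the proof. ■

## VI. NON-CONVERGENCE OF ONLINE LEARNING

**Theorem 5.** *Consider either the two-class algorithm with a non-exponential admissible kernel, or the three-class algorithm (10) with the exponential kernel. For any $0<\sigma_0\le\sigma_1$, there is a dataset with three features such that, for every $\sigma\in[\sigma_0,\sigma_1]$:*

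1. *Every coordinate of $\nu(w/\sigma)$ is positive for all $w\in\mathcal W$.*
2. *The batch map $T$ has exactly one fixed point.*
3. *For every initialization and every learning rate satisfying (3), the accumulation points of $w_t$ almost surely include vectors with each of the six strict orderings of the coordinates.*

*These conclusions persist under all sufficiently small perturbations of the patterns.*

We use the limit-set theorem of stochastic approximation [12, Propositions 4.1–4.2 and Theorem 5.7]. Suppose that a bounded sequence eventually satisfies
$$z_t=z_{t-1}+\eta_t\big(h(z_{t-1})+\xi_t\big),\tag{11}$$
where $h$ is Lipschitz, the $\xi_t$ are bounded martingale differences, and (3) holds. Then its set of accumulation points is almost surely invariant under $\dot z=h(z)$.

We also need a version of Pemantle's theorem on avoidance of unstable points [13]. The Appendix proves it in the following form, which covers every learning rate in (3).

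**Lemma 5.** *Assume (3), and let $\Pi$ be an orthogonal projection. Let $z_t$ be adapted to a filtration $(\mathcal F_t)$, with bounded martingale differences $\xi_t$, and let $h$ be bounded on a ball $B$. Whenever $z_{t-1}\in B$, suppose that (11) holds and that*
$$(\Pi z_{t-1})^Th(z_{t-1})\ge0,\qquad \mathbb E\big[\|\Pi\xi_t\|^2\mid\mathcal F_{t-1}\big]\ge\kappa>0.$$
*Then the event that $z_t$ eventually stays in $B$ and $\Pi z_t\to0$ has probability zero.*

*Proof of Theorem 5.*

**Step 1: The target field.** Let $u=\mathbf 1/\sqrt3$. For $w\in\mathcal W$, put $w_\perp=w-(u^Tw)u$ and $r=\|w_\perp\|$. Choose smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal one on $[0,0.05]$ and vanish beyond $0.1$. Let $\chi_2$ equal one on $[0,0.2]$ and vanish beyond $0.3$. Define
$$F(w)=u+2\chi_1(r)\,w_\perp+\tfrac14\chi_2(r)\,u\times w_\perp.$$
Every coordinate of $F$ exceeds $1/4$, and $F-u$ is supported in the interior of $\mathcal W$.

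Let $G(w)=F(w)-(w^TF(w))w$ be the tangential part of $F$. Use spherical coordinates about $u$, with $r=\sin\vartheta$ and azimuth $\varphi$. The equation $\dot w=G(w)$ becomes
$$\dot\vartheta=\sin\vartheta\,(2\chi_1\cos\vartheta-1),\qquad \dot\varphi=\chi_2/4.\tag{12}$$
The derivative of $G$ at $u$ sends a tangent vector $x$ to $x+\frac14u\times x$.

**Step 2: The dataset.** Extend $F$ constantly along rays, and cut off $F-u$ radially outside $1/\sigma_1\le\|v\|\le1/\sigma_0$. The proofs of Theorems 3 and 4 give a weighted dataset whose field approximates this extension.

Add a distant cluster of very small mass, with class 1 at some point and the remaining class or classes displaced by $e_1$. Give these atoms equal masses. In isolation, the class-1 increment is $\gamma e_1$ with $\gamma\ge1/3$. Equalize the class masses if there are three classes, and replicate the atoms as in Lemma 2.

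The translations and the replication change each increment arbitrarily little. We therefore obtain a finite dataset and $c>0$ with two properties, uniformly in $\sigma\in[\sigma_0,\sigma_1]$:

- The field $\widetilde F(w)=c\nu(w/\sigma)$ is arbitrarily close to $F$ on $\mathcal W$, and in $C^1$ on the cap $r\le0.3$.
- One increment always has direction close to $e_1$.

Both properties persist under small perturbations of the patterns.

**Step 3: The mean dynamics.** Let $\widetilde G$ be the tangential part of $\widetilde F$. Choose a small $\rho\in(0,0.05)$, and then make the approximation sufficiently accurate. Every coordinate of $\widetilde F$ then exceeds $1/5$. By (12), the flow of $\widetilde G$ satisfies:

- $\dot\varphi\ge1/8$ on the annulus $A=\{\rho\le r\le0.2\}$;
- $\dot\vartheta>0$ on $r=\rho$;
- $\dot\vartheta<0$ on $r\ge0.2$.

The formula for the derivative at $u$ also gives, on the cap $r\le\rho$,
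$$(w-w')^T\big(\widetilde G(w)-\widetilde G(w')\big)\ge\tfrac12\|w-w'\|^2.\tag{13}$$

The fixed points of $T$ are exactly the zeros of $\widetilde G$. Brouwer's theorem supplies one, say $w^*$. Every zero lies in $r<\rho$, so (13) makes it unique. This proves assertions 1 and 2.

By (13) and the three inequalities above, every forward orbit other than $w^*$ enters $A$, stays there, and winds around $u$ forever. The six strict orderings correspond to six open sectors of $\varphi$, so every such orbit visits all of them.

**Step 4: The random iterates.** Multiply $z_t$ and $\xi_t$ by $c$. Lemma 1 shows that every coordinate of $z_t$ has lower limit at least $1/5$. Thus (11) eventually holds with
$$h(z)=\widetilde F(z/\|z\|)-z,$$
within a compact subset of $\Omega^\circ$ on which $h$ is Lipschitz. Along $\dot z=h(z)$, the direction $w=z/\|z\|$ satisfies $\dot w=\widetilde G(w)/\|z\|$. By the limit-set theorem and Step 3, assertion 3 holds almost surely unless $w_t\to w^*$.

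If $w_t\to w^*$, then Lemma 1, applied with both signs, gives $z_t\to z^*=\widetilde F(w^*)$. Let $\Pi$ project onto the plane orthogonal to $w^*$, so that $\Pi z^*=0$. We have
$$\Pi h(z)=\Pi\widetilde G(w)+\big(w^T\widetilde F(w)-\|z\|\big)\Pi w.$$
The coefficient of $\Pi w$ tends to zero as $z\to z^*$. Since $\widetilde G(w)\perp w$, inequality (13) gives, near $w^*$,
$$(\Pi w)^T\widetilde G(w)=(w^Tw^*)\,(w-w^*)^T\widetilde G(w)\ge\tfrac14\|\Pi w\|^2.$$
Hence $(\Pi z)^Th(z)\ge0$ in a small ball around $z^*$.

At $w^*$, the projected increments have mean zero. One of them is nonzero by Step 2, since $w^*$ is close to $u$. Their variance is therefore bounded below near $w^*$. Lemma 5 now shows that $w_t\to w^*$ has probability zero. ■

Assertion 1 implies positive expected margin, and assertion 3 excludes convergence. Together with Theorem 2, this proves Theorem 1.

## VII. CONCLUSION

Among admissible kernels, online I-RELIEF has a convergence guarantee on all datasets with positive expected margin only for the exponential kernel. That guarantee extends to multiclass data with pooled misses, but not to the RELIEF-F margin (10). The counterexamples have positive mean scores for every feature and a unique batch fixed point, and no Robbins–Monro learning rate repairs them. They are consistent with the large-width theorem of [3], whose threshold depends on the data.

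A different normalization does restore the guarantee. Suppose that $f$ extends to a positive analytic function on $\mathbb R$, as the Gaussian and Cauchy kernels do. In the numerators of $\bar h_n$ and $\bar m_n$, replace $f(v^Ta)a$ by $-f'(v^Ta)a$. Then (4) holds again, and the proof of Theorem 2 is unchanged. This transfers the idea of [7], [8] to feature weighting.

Two questions remain:

1. Our constructions bound neither the number of patterns nor their diameter. Rescaling places them in the unit cube, but also rescales the interval of widths. What is the smallest cycling dataset for the Gaussian kernel?
2. The results are worst-case statements. Does cycling occur with appreciable probability under natural data models?

## VIII. APPENDIX – PROOFS OF LEMMAS 4 AND 5

*Proof of Lemma 4.* Substitute $d=e^x$. Then $K(x)=1-f(e^x)$ is a distribution function with a bounded continuous density $k$. Put $\psi(x)=\chi(e^x)$ and fix $L>0$. We must approximate $\psi$ by linear combinations of translates of $K$, uniformly on $(-\infty,L]$ and with derivatives uniformly on $[-L,L]$.

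By the Hahn–Banach theorem, it suffices to consider finite signed measures $\rho_0$ on $(-\infty,L]$ and $\rho_1$ on $[-L,L]$ such that
$$\int K(x+s)\,d\rho_0(x)+\int k(x+s)\,d\rho_1(x)=0\quad\text{for all }s,$$
and to show that $\int\psi\,d\rho_0+\int\psi'\,d\rho_1=0$.

The second term in the display is integrable in $s$, as is the derivative of the first. Differentiating in $s$ and taking Fourier transforms gives $\hat k(\omega)\Gamma(\omega)=0$, where
$$\Gamma(\omega)=\int e^{\mathrm i\omega x}\,d\rho_0(x)+\mathrm i\omega\int e^{\mathrm i\omega x}\,d\rho_1(x).$$
Since $\hat k(0)=1$, the function $\Gamma$ vanishes on a real interval. The supports of $\rho_0$ and $\rho_1$ are bounded above, so $\Gamma$ is holomorphic in the lower half-plane and continuous up to its boundary. Schwarz reflection gives $\Gamma\equiv0$. By Fourier inversion,
$$\int\psi\,d\rho_0+\int\psi'\,d\rho_1=\frac1{2\pi}\int\hat\psi(\omega)\Gamma(\omega)\,d\omega=0.\qquad\blacksquare$$

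*Proof of Lemma 5.* Put $Y_t=\Pi z_t$ and $\hat Y_t=Y_t/\|Y_t\|$, with $\hat Y_t=0$ if $Y_t=0$. Let $C$ bound $\sup_B\|h\|+\|\xi_t\|$. Whenever $z_{t-1}\in B$,
$$\mathbb E\big[\|Y_t\|^2\mid\mathcal F_{t-1}\big]\ge\|Y_{t-1}\|^2+\kappa\eta_t^2,\tag{14}$$
$$\|Y_t\|\ge\|Y_{t-1}\|+\eta_t\hat Y_{t-1}^T\xi_t.\tag{15}$$

Let $\mathcal E_n$ be the event that $z_t\in B$ for all $t\ge n$ and $Y_t\to0$. Condition on $\mathcal F_n$, and put $s^2=\sum_{t>n}\eta_t^2$. Let $\tau$ be the first time $t\ge n$ at which $z_t\notin B$ or $\|Y_t\|\ge4Cs$. Set $p=\Pr[\tau=\infty,\ Y_t\to0\mid\mathcal F_n]$.

If $\tau=n$, then $p=0$. Otherwise $\|Y_{t\wedge\tau}\|\le5Cs$ for $t\ge n$, because $\eta_t\le s$ for $t>n$. Summing (14) and applying the reverse Fatou lemma gives
$$\kappa s^2p\le\limsup_t\mathbb E\big[\|Y_{t\wedge\tau}\|^2\mid\mathcal F_n\big]\le25C^2s^2(1-p).$$
In both cases, $1-p\ge\delta:=\kappa/(\kappa+25C^2)$.

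If $\tau<\infty$ and $\mathcal E_n$ occurs, then $\|Y_\tau\|\ge4Cs$. By (15), the partial sums of $\sum_{t>\tau}\eta_t\hat Y_{t-1}^T\xi_t$ must then fall below $-2Cs$. This martingale has variance at most $C^2s^2$, so the maximal inequality bounds that conditional probability by $1/4$. Therefore
$$\Pr[\mathcal E_n\mid\mathcal F_n]\le p+\tfrac14(1-p)\le1-\tfrac34\delta.$$
For $m\le n$ we have $\mathcal E_m\subseteq\mathcal E_n$. Letting $n\to\infty$, Lévy's zero–one law gives $\Pr[\mathcal E_m]=0$ for every $m$. ■
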